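\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\Avoid}{\textsc{Avoid}}
\newcommand{\dllite}{\textit{DL-Lite}}
\newcommand{\dlliteaid}{\textit{DL-Lite}_{A,id}}

\title{On the cost of WIDTIO insertion in $\dllite$ knowledge bases with keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lenzerini and Savo showed that, for a fixed $\dlliteaid$ TBox, facts can be
inserted into a knowledge base in polynomial time under the WIDTIO (When In
Doubt, Throw It Out) principle. We study the degree of the polynomial, for the
logic without attributes. Suppose that all identification assertions are keys,
none of them redundant, and let $n$ be the largest number of non-functional
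roles in a key. For every such TBox with $n\ge4$, the optimal degree is exactly
$n$, assuming the 3-uniform hyperclique hypothesis. A TBox consisting of one key
with three roles behaves differently: insertion is subcubic, and the optimal
degree for deciding whether a given fact survives is the matrix multiplication
exponent, assuming the clique hypothesis. When the TBox is part of the input,
we show that consistency is polynomial, whereas one key makes survival
coNP-complete.
\end{abstract}

\section{Introduction}

A Description Logic knowledge base (KB) consists of a TBox, which describes a
domain in general terms, and an ABox, which lists facts about individuals. When
newly inserted facts contradict the KB, some old facts must go, and there may be
many minimal ways of choosing them. Lenzerini and Savo~\cite{LS11} resolve the
ambiguity by the WIDTIO principle: a fact is kept only if every minimal change
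keeps it. In their logic, $\dlliteaid$, the ambiguity is caused by
\emph{identification assertions} (IDs), which forbid two instances of a concept
to agree on each of a list of paths.

The insertion algorithm of~\cite{LS11} avoids building the exponentially many
minimal changes. It inspects instead the \emph{violation sets}, the minimal sets
of facts that violate a TBox assertion. This takes polynomial time, but the
degree grows with the IDs. The same paper states, without proof, that detecting
a violation set is NP-complete in the size of the IDs. This suggests that the
growth is inherited from ordinary reasoning.

We show that the growth is due to the WIDTIO principle itself, and we determine
how much of it is necessary. We work without attributes, and under the customary
assumptions recalled in Section~2. Our main concern is with \emph{keys}, whose
paths are single roles. The \emph{width} of a key is the number of its
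non-functional roles. Writing $N$ for the number of old and new facts, we obtain
the following results.
\begin{enumerate}
\item Fix any TBox whose IDs are non-redundant keys of maximum width $n\ge4$.
Insertion can be computed in time $O(N^n\log N)$, and not in time
$O(N^{n-\varepsilon})$ unless the 3-uniform hyperclique hypothesis fails.
Unconditionally, a first-order rewriting of insertion needs at least $n$
variables.
\item For a TBox consisting of one key with three roles on a concept name,
listing the violation sets is not optimal. There can be $\Theta(N^3)$ of them,
but insertion takes time $O(N^{2.62})$. The survival of one fact can be decided
in time $N^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent,
and this is optimal under the clique hypothesis.
\item If the TBox is part of the input, consistency is polynomial for arbitrary
IDs, while survival is coNP-complete already for one key. Assuming
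$\mathrm{FPT}\ne\mathrm{W}[1]$, a recursively enumerable class of TBoxes whose
IDs are non-redundant keys has polynomial insertion if and only if its width is
bounded.
\item Consider a TBox consisting of one ID on a concept name, whose paths have
no tests and use $L\ge5$ role names, once each. Under the clique hypothesis, the
optimal degree lies between $L/3$ and $L$.
\end{enumerate}

Section~2 presents the logic and the hypotheses. Section~3 recalls the operator
and discusses earlier work. We then give upper bounds (Section~4), lower bounds
for keys (Section~5), the algorithms for three roles (Section~6), and lower
bounds for paths (Section~7).

\section{Preliminaries}

\noindent\textbf{The description logic.}\;
A \emph{role} $Q$ is a role name $P$ or its inverse $P^-$. A \emph{basic
concept} $B$ is a concept name or $\exists Q$. An ABox is a finite set of ground
atoms, called \emph{facts}, and $P^-(a,b)$ stands for $P(b,a)$. A TBox $\T$
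consists of a set $\T^+$ of positive inclusions $B\sqsubseteq B'$ and
$Q\sqsubseteq Q'$, a set $\T^-$ of negative inclusions $B\sqsubseteq\neg B'$ and
$Q\sqsubseteq\neg Q'$, and a set $\T_{id}$ of IDs
\[ (id\;B\;\pi_1,\dots,\pi_m). \]
Each path $\pi_i$ is a composition of roles and tests $B'?$. Two elements
\emph{agree} on $\pi_i$ if they have a common $\pi_i$-filler. The ID is violated
by two distinct instances of $B$ that agree on all its paths.

As in~\cite{LS11}, IDs are \emph{local}: one of their paths is a single role. We
adopt the unique name assumption and the customary \emph{proviso} that a role
name occurring in an ID does not occur on the right of a positive role
inclusion~\cite{CDLLR08,LLRRS15}. We leave out attributes and value-domains; the
lower bounds of course apply to the full logic. An ABox $S$ is
\emph{consistent} if $\langle\T,S\rangle$ has a model.

An ID is \emph{plain} if its tests are concept names, and $B$ is a concept name
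or $\exists Q$ for a role $Q$ that is one of its paths. Its \emph{length} is the
number of role occurrences in its paths. A \emph{key} is a plain ID whose paths
are distinct roles, called its \emph{components}. For instance, the key
$(id\;\exists Q^-\;Q^-)$ says that every element has at most one $Q$-filler. We
call $Q$ \emph{functional} if this holds in all models of $\T$. The
\emph{width} of a key is the number of its non-functional components.

\begin{definition}
A \emph{key TBox} is a TBox in which every ID is a key that does not follow from
the other assertions. Its \emph{width} is the largest width of its keys. We
write $\T_n$ for $\{(id\;B\;R_1,\dots,R_n)\}$, where $B$ is a concept name and
the $R_i$ are distinct role names.
\end{definition}

A key TBox may contain any inclusions allowed by the proviso. Redundant keys can
be dropped one at a time without changing the models.

Let $\cl(S)$ be the set of facts entailed by $\langle\T^+,S\rangle$, and call
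$S$ \emph{closed} if $S=\cl(S)$. The canonical interpretation $\can(S)$ is
obtained by applying $\T^+$ exhaustively to $S$, where
$B\sqsubseteq\exists Q$ creates a fresh $Q$-filler only for an element that has
none. We use the following standard properties~\cite{CDLLR07}.
\begin{itemize}
\item[(C1)] $\can(S)$ consists of $\cl(S)$ and of trees of anonymous elements
attached to the individuals. Every homomorphism from $S$ to a model of $\T^+$
extends to $\can(S)$.
\item[(C2)] A fact or an assertion $B(a)$ entailed by $\langle\T^+,S\rangle$ is
entailed by $\T^+$ and one fact of $S$. Hence
$\cl(S\cup S')=\cl(S)\cup\cl(S')$.
\item[(C3)] Either $\can(S)$ satisfies $\T^-$, or a subset of $S$ with at most
two facts is inconsistent with $\T^+\cup\T^-$. Which case holds can be decided
in polynomial time.
\end{itemize}
The next lemma is the known reason for requiring locality~\cite{CDLLR08}.

\begin{lemma}\label{lem:can}
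If $Q$ occurs in an ID and $u\ne v$ have a common $Q$-filler $z$ in $\can(S)$,
then $Q(u,z),Q(v,z)\in S$. Moreover, $S$ is consistent if and only if $\can(S)$
satisfies $\T^-$ and no two individuals violate an ID in $\can(S)$.
\end{lemma}
\begin{proof}
By the proviso, a $Q$-edge outside $S$ is created to satisfy $\exists Q$ at its
source or $\exists Q^-$ at its target. In both cases it is the first $Q$-edge
entering its target. This gives the first claim. By locality, only individuals
can therefore violate an ID in $\can(S)$. Such a violation carries over to every
model, by (C1) and the unique name assumption. If there is none and $\T^-$ is
satisfied, then $\can(S)$ is a model. The remaining case is (C3). \qed
\end{proof}

\noindent\textbf{Complexity hypotheses.}\;
The \emph{exponent} of a problem is the infimum of the $c$ for which it can be
solved in time $O(N^c)$ on a word RAM. Recall that $2\le\omega<2.38$. We use
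three standard hypotheses.
\begin{itemize}
\item \emph{Hyperclique}~\cite{LVW18}: for no $k\ge4$ and $\varepsilon>0$ can
$k$-cliques in 3-uniform hypergraphs with $\nu$ vertices be detected in time
$O(\nu^{k-\varepsilon})$.
\item \emph{Clique}~\cite{NP85,ABV15}: for no $k\ge3$ and $\varepsilon>0$ can
$k$-cliques in graphs with $\nu$ vertices be detected in time
$O(\nu^{\omega k/3-\varepsilon})$.
\item \emph{SETH}: there is no $\varepsilon>0$ such that, for all $k$, $k$-SAT
with $\nu$ variables can be solved in time $O(2^{(1-\varepsilon)\nu})$.
\end{itemize}

\section{WIDTIO insertion}

\noindent\textbf{Semantics.}\;
Let $\A$ and $F$ be ABoxes over the signature of $\T$, each consistent on its
own, and let $N=|\A|+|F|$. The KBs that insert $F$ into $\langle\T,\A\rangle$
with minimal change have ABoxes $F\cup\Sigma$, where $\Sigma$ is a maximal
subset of $\cl(\A)$ consistent with $F$. The operator of~\cite{LS11} intersects
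their closures. Every subset consistent with $F$ extends to a maximal one, so
the operator can be described as follows.

\begin{definition}
A fact $\alpha\in\cl(\A)$ is \emph{thrown out} if there is a set
$S\subseteq\cl(\A)$, called a \emph{witness}, such that $F\cup S$ is consistent
and $F\cup S\cup\{\alpha\}$ is not. Otherwise $\alpha$ \emph{survives}. The
result of the insertion consists of $\cl(F)$ and the surviving facts.
\end{definition}

\emph{Insertion} is the problem of computing this result. \emph{Survival} is the
problem of deciding whether a given fact survives.

\begin{example}\label{ex:crew}
Let $\T=\{(id\;\mathit{Crew}\;dr,me)\}$, so that no two crews share both a
driver and a mechanic. Let
\[ \A=\{\mathit{Crew}(x),dr(y,a),me(y,b)\},\qquad
   F=\{\mathit{Crew}(y),dr(x,a),me(x,b)\}. \]
The six facts form a violation set, and all of $\A$ is thrown out. Now add
$\mathit{Crew}(w)$, $dr(w,a)$, $me(w,p)$ and $me(y,p)$ to $F$. The violation set
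is still there. However, $dr(y,a)$ now contradicts $F$ by itself, and the other
two facts of $\A$ survive. \qed
\end{example}

Thus the new facts can render a violation set harmless. Our lower bounds show
that it is hard to find one that they have not rendered harmless.

\medskip
\noindent\textbf{Comparison with related work.}\;
Polynomial data complexity in the presence of IDs is established
in~\cite{LS11} and extended to inconsistent KBs in~\cite{LS12}. First-order
rewritings are known for the intersection of repairs under IDs~\cite{LLRRS15},
and for updates in $\dllite_A$, which has no general IDs~\cite{DORS21}. To our
knowledge, no lower bound on the exponent of insertion, or on the number of
variables of a rewriting, has been given. WIDTIO is known to be intractable for
propositional Horn theories~\cite{EG92}, and in $\dllite$ when TBox assertions
can be retracted~\cite{CKNZ10}. Here the TBox never changes.

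A fact that is thrown out is a cause of inconsistency in the sense of Meliou et
al.~\cite{MGMS10}, with $F$ as the exogenous tuples. They show that the causes
of a fixed conjunctive query are first-order definable. The closest lower bounds
are those of Bienvenu, Figueira and Lafourcade~\cite{BFL26} on the combined
complexity of membership in a minimal support of a query. They prove
NP-hardness for chain queries over one relation, so a gap between evaluation and
minimality was already known for paths that repeat a role. Their problem has no
protected facts, and for $\T_n$ it is easy, since every image of the violation
pattern is minimal. Our bounds come from the interaction with $F$, and they give
exact exponents for individual TBoxes.

Several tools are borrowed. Lemma~\ref{lem:avoid} is the standard grouping
argument of~\cite{NP85,PW10}. Bringmann, Fischer and
K\"unnemann~\cite{BFK19} classify $\exists^k\forall$ graph properties along a
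similar boundary between hypercliques and matrix multiplication.
Theorem~\ref{thm:vars} uses the parity construction of~\cite{CFI92}, and
Theorem~\ref{thm:three} separates high and low degrees as in~\cite{AYZ97}.

\section{Upper bounds in $\dlliteaid$}

We first show that IDs do not make ordinary reasoning hard.

\begin{theorem}\label{thm:sat}
Consistency of an ABox $S$ can be decided in time polynomial in $|\T|+|S|$.
Hence survival is in coNP when $\T$ is part of the input.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:can} and (C3), it suffices to examine each ID and each pair of
individuals $a\ne b$. Once $a$ and $b$ are fixed, the paths can be checked
separately. Agreement on $\pi_i$ in $\can(S)$ means that $(a,b)$ is a certain
answer, over $\langle\T^+,S\rangle$, to the path-shaped conjunctive query that
follows $\pi_i$ forwards and then backwards. Here a test $\exists Q?$ is
replaced by a fresh concept name subsuming $\exists Q$. Membership in $B$ is
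checked likewise. Answering tree-shaped queries with a bounded number of leaves
over OWL~2~QL TBoxes is in $\mathrm{LogCFL}\subseteq\mathrm{P}$ in combined
complexity~\cite{BKKPZ18}. Finally, a witness can be guessed and then verified
by two consistency checks. \qed
\end{proof}

An ABox contains a violation set exactly when it is inconsistent. In our
setting, the NP-completeness stated at the end of \cite[Section~5]{LS11} would
therefore imply $\mathrm{P}=\mathrm{NP}$.

A violation set of $\T_n$ has $2n+2$ facts. The next theorem refines the
algorithm of~\cite{LS11} so that only $n$ facts have to be guessed.

\begin{theorem}\label{thm:upper}
Let $k\ge2$, and fix a TBox in which every ID is a key of width at most $k$ or a
plain ID of length at most $k$. Then insertion can be computed in time
$O(N^k\log N)$.
\end{theorem}
\begin{proof}
Let $D=\cl(\A)\cup\cl(F)$, so that $|D|=O(N)$. In $D$, an individual has at most
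two fillers for each functional role. For $G\subseteq D$ with $|G|\le k$, let
$I(G)$ consist of the individuals of $G$ and their fillers in $D$ for functional
roles. Let $\M$ be the family of inconsistent subsets of $D$ whose individuals
all lie in one set $I(G)$. As $|I(G)|=O(1)$, this family has $O(N^k)$ members of
constant size, and it can be listed in time $O(N^k\log N)$.

We claim that every closed inconsistent $S\subseteq D$ contains a member of
$\M$. By (C3) and Lemma~\ref{lem:can}, we may assume that two individuals
$a\ne b$ violate an ID in $\can(S)$. We choose $G$ so that the facts of $S$ over
$I(G)$ still entail the violation.

Suppose that the ID is a key of width at most $k$, with common fillers $z_i$. If
its width is at least two, put $Q_i(a,z_i)$ in $G$ for one non-functional
component and $Q_i(b,z_i)$ for the other non-functional ones. Otherwise put both
facts of one component in $G$, choosing the non-functional one if it exists.
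Then $I(G)$ contains $a$, $b$ and all $z_i$.

In the remaining case the ID has length at most $k$, and it has at least two
paths by locality. If $\pi_i$ has $\ell_i$ roles, agreement on it gives a walk
of $2\ell_i$ steps from $a$ to $b$. The walk consists of steps between
individuals, which are facts of $S$, and of $e_i$ excursions into anonymous
trees. Each excursion returns to its starting point after a positive even number
of steps. So there are $2s_i$ steps of the first kind, with $s_i\ge1$ and
$s_i+e_i\le\ell_i$.

Among these steps, put in $G$ the odd-numbered ones of the first walk and the
even-numbered ones of the other walks. They mention every individual on the
walks. For an excursion from $u$ through a child created for $\exists Q$, add
one fact of $S$ entailing $\exists Q(u)$. This fact entails a copy of the
child's subtree, and hence of the excursion. Tests at individuals are facts of
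$S$, because $S$ is closed and the ID is plain. Since
$|G|\le\sum_i\ell_i\le k$, the claim follows.

Now run the following algorithm.
\begin{center}
\fbox{\parbox{0.92\linewidth}{
1. Store $\M'=\{M\setminus\cl(F)\mid M\in\M\}$ in a search tree.\\
2. For all $M'\in\M'$ and $X\subseteq M'$: if no subset of $\cl(X)$ is in
$\M'$, mark the set $M'\setminus X$.\\
3. Discard each $\alpha\in\cl(\A)$ such that $\cl(\{\alpha\})$ contains a marked
set.}}
\end{center}
The sets examined have constant size, which gives the time bound. By the claim
and (C2), the test in step~2 succeeds exactly when $F\cup X$ is consistent. So
if $\alpha$ is discarded, the corresponding $X\subseteq\cl(\A)$ is a witness.
Conversely, let $S$ be a witness for $\alpha$. Some $M\in\M$ is contained in
$\cl(F)\cup\cl(S)\cup\cl(\{\alpha\})$. For $M'=M\setminus\cl(F)$ and
$X=M'\cap\cl(S)$, step~2 marks a subset of $\cl(\{\alpha\})$. \qed
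\end{proof}

\section{Lower bounds for keys}

We reduce from the following problem, called $\Avoid(n,h)$. An instance consists
of disjoint nonempty sets $Z_1,\dots,Z_n$ and a list of \emph{boxes}. A box $w$
has a \emph{scope} $J_w\subseteq\{1,\dots,n\}$ with $1\le|J_w|\le h$, and a set
$Z_{w,i}\subseteq Z_i$ for each $i\in J_w$. A tuple
$z\in Z_1\times\dots\times Z_n$ \emph{hits} $w$ if $z_i\in Z_{w,i}$ for all
$i\in J_w$. The question is whether there is a \emph{solution}, that is, a tuple
that hits no box. The size of an instance is the number of boxes plus the total
size of all its sets.

\begin{lemma}\label{lem:avoid}
(a) For $n\ge4$, $\Avoid(n,3)$ has exponent at least $n$ under the hyperclique
hypothesis. (b) For $n\ge3$, $\Avoid(n,2)$ has exponent at least $\omega n/3$
under the clique hypothesis. (c) For $n\ge3$, $\Avoid(n,n-1)$ has exponent at
least $n-1$ under SETH.
\end{lemma}
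\begin{proof}
To detect a clique of size $k=nr$ in an $h$-uniform hypergraph, divide $k$
positions into $n$ groups of $r$. Let $Z_i$ consist of the assignments of
vertices to group $i$. For every $h$ positions, and every assignment to them
that does not form an edge, introduce the box of all tuples extending that
assignment. The solutions are the ordered $k$-cliques, and the size is
$O(\nu^{r+h})$. For any $c$ and $\varepsilon>0$, we have
$(r+h)(c-\varepsilon)\le rc-1$ for large $r$. Taking $h=3$, $c=n$ gives (a), and
taking $h=2$, $c=\omega n/3$ gives (b).

For (c), divide the variables of a CNF into $n-1$ equal groups. Let
$Z_2,\dots,Z_n$ be their sets of assignments, and let $Z_1$ be a singleton. The
tuples falsifying a clause form a box with scope $\{2,\dots,n\}$. The size is
$2^{\nu/(n-1)}$ up to a polynomial factor. \qed
\end{proof}

To treat every key TBox, we must use one key without triggering any other
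assertion. Let $\kappa=(id\;B\;Q_1,\dots,Q_m)$ be a key. An ABox $U$ is
\emph{$\kappa$-shaped} if its individuals can be partitioned into
\emph{objects} and \emph{values} of sorts $1,\dots,m$ so that:
\begin{itemize}
\item every fact is $Q_i(o,z)$ for an object $o$ and a value $z$ of sort $i$,
or, if $B$ is a concept name, $B(o)$ for an object $o$;
\item if $Q_i$ is functional, every object has at most one $Q_i$-filler.
\end{itemize}
Two distinct objects \emph{collide} in an ABox if they agree in it on all of
$Q_1,\dots,Q_m$.

\begin{lemma}\label{lem:shape}
Let $\kappa$ belong to a key TBox $\T$, let $U$ be $\kappa$-shaped, and let
$S\subseteq\cl(U)$. If no two objects collide in $S$, then $S$ is consistent.
\end{lemma}
\begin{proof}
Since $\kappa$ is not redundant, some model $\I$ of $\T\setminus\{\kappa\}$ has
instances $a\ne b$ of $B$ with a common $Q_i$-filler $c_i$ for every $i$. Any
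map that sends the objects into $\{a,b\}$ and the values of sort $i$ to $c_i$ is
a homomorphism from $U$ to $\I$. By (C1), it is also a homomorphism from $S$,
and it extends to $\can(S)$. Hence $\can(S)$ satisfies $\T^-$.

Suppose that individuals $u\ne v$ violate a key $\kappa'$ in $\can(S)$. By
Lemma~\ref{lem:can}, they agree on its components through facts of $S$. By the
proviso these facts belong to $U$. So $u$ and $v$ are both objects or both
values.

If they are objects, then $\kappa'\ne\kappa$, because they do not collide.
Choose the homomorphism so that it sends $u$ to $a$ and $v$ to $b$. Then $\I$
violates $\kappa'$, a contradiction.

If they are values, let $i$ be the sort of $u$. All facts of $U$ that mention
$u$ have the form $Q_i(o,u)$. Therefore $\kappa'=(id\;B'\;Q_i^-)$, and by (C2)
$\T^+$ entails $\exists Q_i^-\sqsubseteq B'$. Together these make $Q_i$
functional. But $u$ and $v$ are $Q_i$-fillers of the same object, again a
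contradiction. Lemma~\ref{lem:can} now shows that $S$ is consistent. \qed
\end{proof}

We represent each box by an object, like $w$ in Example~\ref{ex:crew}. These
objects must not collide with one another, since $F$ has to be consistent. A
component outside the scope of a box serves to keep them apart.

\begin{lemma}\label{lem:red}
Let $\T$ be a key TBox of width $n\ge2$. From an instance of $\Avoid(n,n-1)$ one
can construct consistent ABoxes $\A$ and $F$ with the following property. For a
role $Q_1$ depending only on $\T$, an individual $x$, and every $z_1\in Z_1$,
the fact $Q_1(x,z_1)\in\A$ is thrown out if and only if $z_1$ is the first entry
of a solution. For $\T=\T_n$, one can instead arrange that $B(x)\in\A$ is thrown
out if and only if there is a solution. The construction takes polynomial time,
and linear time for fixed $\T$.
\end{lemma}
\begin{proof}
Take $\kappa=(id\;B\;Q_1,\dots,Q_m)\in\T$ whose non-functional components are
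$Q_1,\dots,Q_n$. The objects are $x$, $y$ and the boxes. Let
\[ \A=\{Q_1(x,z)\mid z\in Z_1\}\cup\{Q_i(y,z)\mid i\le n,\ z\in Z_i\}. \]
With fresh values $c_i$ and $p_{w,i}$, let $F$ consist of:
\begin{itemize}
\item $Q_i(o,c_i)$ for every object $o$ and every $i>n$;
\item $B(o)$ for every object $o$, if $B$ is a concept name;
\item $Q_i(x,z)$ for $2\le i\le n$ and $z\in Z_i$;
\item $Q_i(w,z)$ for every box $w$, $i\in J_w$ and $z\in Z_{w,i}$;
\item $Q_i(w,p_{w,i})$ and $Q_i(y,p_{w,i})$ for every box $w$ and every
$i\le n$ outside $J_w$.
\end{itemize}
The ABox $\A\cup F$ is $\kappa$-shaped. By Lemma~\ref{lem:shape}, for
$S\subseteq\cl(\A)$ the ABox $F\cup S$ is inconsistent exactly when two objects
collide in it. By the proviso, taking the closure adds no $Q_i$-facts.

Every box $w$ has a component whose only filler is some $p_{w,i}$, and it shares
this filler only with $y$. Thus only the pairs $\{x,y\}$ and $\{y,w\}$ can
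collide. Moreover, $y$ collides with $w$ in $F\cup S$ if and only if, for each
$i\in J_w$, $S$ contains a fact $Q_i(y,z)$ with $z\in Z_{w,i}$. There is no
collision in $F$, where $x$ has no $Q_1$-filler and $y$ has no filler in any
$Z_i$. There is none in $\A$, where $x$ has no $Q_2$-filler and the boxes do not
occur. So both ABoxes are consistent.

If $z$ is a solution, then $\{Q_i(y,z_i)\mid i\le n\}$ is a witness for
$Q_1(x,z_1)$. Conversely, let $S$ be a witness for $Q_1(x,z_1)$. Adding this
fact makes $x$ and $y$ collide, which they did not do before. Hence $S$ contains
$Q_1(y,z_1)$ and a fact $Q_i(y,z_i)$ for each $2\le i\le n$. The tuple $z$ hits
no box, since $F\cup S$ is consistent.

For $\T_n$, move the facts $Q_1(x,z)$ from $\A$ to $F$, and move $B(x)$ from $F$
to $\A$. Both ABoxes remain consistent. A collision of $x$ and $y$ is now a
violation only in the presence of $B(x)$, and the same argument applies to this
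fact. \qed
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Under the hyperclique hypothesis, insertion has exponent exactly $n$ for every
key TBox of width $n\ge4$, and so does survival for $\T_n$. Under SETH,
insertion has exponent between $n-1$ and $n$ for every key TBox of width
$n\ge3$.
\end{theorem}
\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}. For $n\ge4$, an instance
of $\Avoid(n,3)$ is an instance of $\Avoid(n,n-1)$. The lower bounds thus follow
from Lemma~\ref{lem:red} and parts (a) and (c) of Lemma~\ref{lem:avoid}. \qed
\end{proof}

In particular, for $k\ge4$ and under the hyperclique hypothesis,
Theorem~\ref{thm:upper} is optimal both in terms of width and in terms of
length. Width also determines tractability when the TBox varies.

\begin{theorem}\label{thm:comb}
Survival is coNP-complete when the TBox is part of the input, even for the
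TBoxes $\T_n$. If $\mathrm{FPT}\ne\mathrm{W}[1]$, then insertion for a
recursively enumerable class of key TBoxes can be computed in time polynomial in
$|\T|+N$ if and only if the class has bounded width.
\end{theorem}
\begin{proof}
For $r=1$, the proof of Lemma~\ref{lem:avoid} reduces $n$-clique to
$\Avoid(n,2)$ in polynomial time. The first claim follows from
Lemma~\ref{lem:red} and Theorem~\ref{thm:sat}.

Suppose that the width is unbounded. Widths are computable, since functionality
can be decided by consistency checks. Given a graph and a number $k$, enumerate
the class until a TBox of width $n\ge\max(k,3)$ appears. Add $n-k$ universal
vertices to the graph and apply the same reduction. Polynomial insertion would
then make $k$-clique fixed-parameter tractable.

Suppose that the width is at most $k$. First discard the facts of $\cl(\A)$ that
contradict $F$ on their own. They are thrown out, and they occur in no witness.
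The remaining facts and $\cl(F)$ form a closed set $D'$ in which any two facts
are consistent. In particular, functional roles have at most one filler per
individual in $D'$.

A \emph{match} of a key consists of facts $Q_i(a,z_i),Q_i(b,z_i)$ for all its
components, where $a\ne b$, together with $B(a),B(b)$ if $B$ is a concept name.
By (C3) and Lemma~\ref{lem:can}, every closed inconsistent subset of $D'$
contains a match. A match is determined by its key, $a$, $b$ and at most $k$
fillers, so all matches in $D'$ can be listed in polynomial time.

A remaining fact $\alpha$ is thrown out if and only if
$F\cup(M\setminus\cl(\{\alpha\}))$ is consistent for one of these matches $M$.
Indeed, in that case $M\setminus\cl(F\cup\{\alpha\})$ is a witness. Conversely,
given a witness $S$, any match in $\cl(F\cup S\cup\{\alpha\})$ has this property
by (C2). By Theorem~\ref{thm:sat}, the property can be tested in polynomial
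time. \qed
\end{proof}

The reduction also gives a bound that needs no hypothesis. View $(\A,F)$ as an
unordered relational structure with two copies of each predicate. A
\emph{rewriting} of insertion gives, for each predicate, a formula defining its
facts that are thrown out. Note that three variables suffice to express
consistency with $\T_n$, whatever $n$ is.

\begin{theorem}\label{thm:vars}
For a key TBox of width $n\ge3$, every rewriting of insertion uses at least $n$
variables, even in infinitary first-order logic with counting quantifiers.
\end{theorem}
\begin{proof}
For $b\in\mathbb{F}_2^n$, define an instance of $\Avoid(n,2)$ on the complete
graph $K_n$. The set $Z_i$ consists of the labellings of the edges at $i$ by
bits with sum $b_i$. For each edge $ij$ with $i<j$ and each bit $c$, a box
forbids $z_i(ij)=c$ together with $z_j(ij)=1-c$. A solution exists if and only
if $\sum_ib_i=0$.

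Let $\mathfrak{S}_b$ be the structure given by Lemma~\ref{lem:red}, with a unary
predicate marking $x$. Write $\mathbf{1}_i$ for the $i$-th unit vector. A
rewriting with $n-1$ variables would give a sentence with $n-1$ variables that
separates $\mathfrak{S}_0$ from $\mathfrak{S}_{\mathbf{1}_1}$. No such sentence
exists if Duplicator wins the bijective game with $n-1$ pebble
pairs~\cite{Hella96}. In each round of this game Spoiler lifts a pair,
Duplicator names a bijection, and Spoiler places the pair on an element and its
image. Duplicator must maintain a partial isomorphism.

Say that the elements of $Z_i$ lie at vertex $i$, and that the two boxes of an
edge and their private values $p_{w,l}$ lie at that edge. For a set $E$ of
edges, let $f_E$ flip the bits of these edges in all labellings, exchange the
two boxes of each of these edges along with their private values, and fix all
other elements. This is an isomorphism from $\mathfrak{S}_0$ to
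$\mathfrak{S}_{\partial E}$, where $\partial E$ is the vector of degrees of $E$
modulo~2.

Duplicator keeps a pair $(E,i)$ such that
$\partial E=\mathbf{1}_1+\mathbf{1}_i$, no pebble lies at $i$, and the pebbles
are matched by $f_E$. This ensures a partial isomorphism, since
$\mathfrak{S}_{\partial E}$ and $\mathfrak{S}_{\mathbf{1}_1}$ coincide outside
$Z_i$. She starts with $(\emptyset,1)$.

After a pair is lifted, at most $n-2$ pairs remain. So for some $j\ne i$ no
pebble lies at $j$ or at $ij$. Let $E'=E\triangle\{ij\}$, and note that $f_{E'}$
and $f_E$ coincide on the pebbled elements. Duplicator plays $f_{E'}$ on $Z_i$
and $f_E$ elsewhere, which is a bijection onto $\mathfrak{S}_{\mathbf{1}_1}$.
She continues with $(E',j)$ if Spoiler plays in $Z_i$, and with $(E,i)$
otherwise. \qed
\end{proof}

\section{Keys with three components}

For $\T_3$ there can be $\Theta(N^3)$ violation sets, as the ABoxes of
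Lemma~\ref{lem:red} show. One might therefore expect Theorem~\ref{thm:main} to
extend to $n=3$. However, boxes that constrain all three components are pairwise
disjoint, because $F$ is consistent. Their contribution can be counted and
subtracted.

\begin{theorem}\label{thm:three}
For $\T_3$, survival can be decided in time $N^{\omega+o(1)}$, and its exponent
is exactly $\omega$ under the clique hypothesis. Insertion can be computed in
time $N^{2+1/(4-\omega)+o(1)}=O(N^{2.62})$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemmas~\ref{lem:avoid}(b) and~\ref{lem:red}. In the
upper bounds we suppress factors $N^{o(1)}$, and we intersect two sets by
scanning the smaller one.

Let $D=\A\cup F$ and $W=\{w\mid B(w)\in F\}$. Let $D_i(u)$ and $F_i(u)$ be the
sets of $R_i$-fillers of $u$ in $D$ and in $F$. Put $d_u=\sum_i|D_i(u)|$, so
that $\sum_ud_u\le N$. Below, $u,w,x,y$ range over individuals of positive
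degree.

\emph{A criterion.} Facts of $F$ survive. A fact $\alpha\in\A\setminus F$ is
thrown out if and only if it belongs to a match
\[ M=\{B(x),B(y)\}\cup\{R_i(x,z_i),R_i(y,z_i)\mid i\le3\}\subseteq D,
   \qquad x\ne y, \]
such that $F\cup(M\setminus\{\alpha\})$ is consistent. By symmetry it suffices
to treat $\alpha=B(x)$ and $\alpha=R_1(x,z_1)$. Say that $u$ \emph{accepts} a
tuple $(z_i)_{i\in J}$, with $z_i\in D_i(u)$, if
$F\cup\{B(u)\}\cup\{R_i(u,z_i)\mid i\in J\}$ is consistent. Considering each
pair of individuals that could violate the key, we see that
$F\cup(M\setminus\{\alpha\})$ is consistent exactly under the following
conditions:
\begin{itemize}
\item for $\alpha=B(x)$: $y$ accepts $(z_1,z_2,z_3)$;
\item for $\alpha=R_1(x,z_1)$: $y$ accepts $(z_1,z_2,z_3)$, $x$ accepts
$(z_2,z_3)$, and $F_1(x)\cap F_1(y)=\emptyset$.
\end{itemize}

\emph{Preprocessing.} Let $J(u,w)=\{i\mid F_i(u)\cap F_i(w)=\emptyset\}$. Then
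$u$ rejects $(z_i)_{i\in J}$ if and only if some $w\in W\setminus\{u\}$ has
$J(u,w)\subseteq J$ and $z_i\in F_i(w)$ for all $i\in J(u,w)$. For each $u$ and
each $w\in W\setminus\{u\}$ with $|J(u,w)|\le2$, record the tuples of
$\prod_{i\in J(u,w)}(D_i(u)\cap F_i(w))$ as rejected by $u$. There are at most
$\min(d_u,d_w)^2\le d_ud_w$ of them, so this takes time $N^2$ in total.
Acceptance of a pair can now be tested by looking up its subtuples.

A triple is accepted by $y$ if and only if its three pairs are accepted by $y$
and it lies in none of the sets
\[ C_w=F_1(w)\times F_2(w)\times F_3(w),\qquad w\in W\setminus\{y\}. \]
The sets $C_w$ with $w\in W$ are pairwise disjoint, since $F$ is consistent.

\emph{Processing a pair $x\ne y$.} Let $\mu=\min(d_x,d_y)$. Form the tripartite
graph on disjoint copies of the sets $D_i(x)\cap D_i(y)$ whose edges are the
pairs accepted by $y$. When treating the facts $R_1(x,z_1)$, also delete the
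edges $(z_2,z_3)$ rejected by $x$, and skip the pair if
$F_1(x)\cap F_1(y)\ne\emptyset$. The triples that meet the criterion are the
triangles lying in no $C_w$ with $w\ne y$.

One matrix product of order at most $\mu$ counts the triangles through every
$z_1$. One product of order at most $\min(\mu,d_w)$ counts those inside $C_w$.
By disjointness, subtracting the latter counts gives, for every $z_1$, the
number of triples that meet the criterion. The cost is
\[ c(x,y)=\mu^\omega+\sum_w\min(\mu,d_w)^\omega. \]

\emph{Survival.} The given fact determines $x$. Since $\omega\ge2$,
\[ \sum_yc(x,y)\le\sum_yd_y^\omega+\sum_{y,w}(d_yd_w)^{\omega/2}\le2N^\omega. \]

\emph{Insertion.} Fix a threshold $\Delta$. If $\mu>\Delta$, then
$c(x,y)\le2N\mu^{\omega-1}\le2N\Delta^{\omega-3}d_xd_y$. So these pairs cost
$O(N^3\Delta^{\omega-3})$ in total.

If $\mu\le\Delta$, test the at most $\mu^3\le\Delta d_xd_y$ triples one by one.
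To find the set $C_w$ containing such a triple, tabulate in advance the sets
$C_w\cap\prod_iD_i(u)$ for all $w\in W$ and all $u$ with $d_u\le\Delta$. Each
has at most $\min(d_u,d_w)^3\le\Delta d_ud_w$ elements. So these pairs cost
$O(\Delta N^2)$ in total. Taking $\Delta=N^{1/(4-\omega)}$ gives the bound. \qed
\end{proof}

\section{Lower bounds for paths}

Finally, we show that a few long paths are also costly, even if no role is
repeated.

\begin{theorem}\label{thm:paths}
Let $\T=\{(id\;B\;\pi_1,\dots,\pi_m)\}$, where $B$ is a concept name, there are
no tests, no role name occurs twice, and the length is $L\ge5$. Under the clique
hypothesis, the exponent of insertion lies between $L/3$ and $L$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. By Lemma~\ref{lem:avoid}(b) and
$\omega\ge2$, it suffices to give a linear reduction from $\Avoid(q,2)$ for some
$q\ge L/2$. Let $\pi_i$ have $\ell_i$ roles, and let $\pi_1$ be a single role
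$Q$.

If $m\ge L/2$, take $q=m$ and the first construction of Lemma~\ref{lem:red} for
$\T_m$. Replace each fact $R_i(o,z)$ by a $\pi_i$-path from $o$ to $z$ through
fresh individuals. Its first edge goes to the ABox that contained the fact, and
its other edges go to $F$. The objects agree on the paths exactly as they did on
the components, so the same argument applies.

Otherwise take $q=\sum_i2\lfloor\ell_i/2\rfloor\ge L-m>L/2$. We may assume that
all scopes have size two, by adding a coordinate $c$ with $Z_{w,c}=Z_c$ where
necessary. Take individuals $x,y,t_1,\dots,t_m$.

For each $i\ge2$ build two \emph{tracks} with levels $0,\dots,\ell_i$, one from
$x$ to $t_i$ and one from $y$ to $t_i$. Each odd level $j<\ell_i$ is one of the
sets $Z_1,\dots,Z_q$, and each set is used exactly once. Every other inner level
is one fresh individual. Consecutive levels are completely joined by the
corresponding role of $\pi_i$. Thus each $z\in Z_c$ has exactly one edge $g_z$
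to the next level. Let $\A$ consist of all $g_z$ and of $\alpha=Q(x,t_1)$. Put
the other edges in $F$, together with $Q(y,t_1)$, $B(x)$ and $B(y)$.

For each box $w$ with scope $\{c,d\}$, add to $F$ two instances $w_c,w_d$ of $B$
with a fresh common $Q$-filler. For $s\in\{c,d\}$ and $i\ge2$, add also the
following edges. If $Z_s$ is level $j$ of a track of $\pi_i$, join $w_s$ to each
element of $Z_{w,s}$ by a fresh path labelled with the first $j$ roles of
$\pi_i$. Otherwise join $w_s$ to $t_i$ by a fresh $\pi_i$-path.

Only the pairs $\{x,y\}$ and $\{w_c,w_d\}$ can agree on $Q$. The ABox $\A$ is
consistent, as it has no instance of $B$. So is $F$, where each of $x$ and $w_c$
lacks a filler for some path.

Let $S\subseteq\A\setminus\{\alpha\}$. Then $x$ and $y$ violate the ID in
$F\cup S\cup\{\alpha\}$ if and only if every $Z_c$ has an element $z$ with
$g_z\in S$. When this holds, $w_c$ and $w_d$ violate the ID in $F\cup S$ if and
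only if both $Z_{w,c}$ and $Z_{w,d}$ have such an element. Hence a solution $z$
gives the witness $\{g_{z_1},\dots,g_{z_q}\}$ for $\alpha$. Conversely, given a
witness, choosing one such element in each $Z_c$ gives a solution. \qed
\end{proof}

\section{Conclusions}

We have shown that IDs leave consistency checking polynomial, but make WIDTIO
insertion costly. For every key TBox of width at least four, the cost is that of
a careful enumeration of violations, unless the hyperclique hypothesis fails.
Three questions remain open. The first is the exact exponent for key TBoxes of
width at most three; for $\T_3$ we have determined that of survival, under the
clique hypothesis, but not that of insertion. The second is to close the gap in
Theorem~\ref{thm:paths}. The third is to find the analogue of width for the
denial constraints that~\cite{LS11} proposes to add to the logic.

\end{document}
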